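\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Robust Stability for Suboptimal Moving Horizon
Estimation with an Observer-Based Candidate Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Schiller, Kn\"ufer and M\"uller that a
moving horizon estimator is robustly exponentially stable, for every horizon
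length, provided its solutions are feasible and cost no more than the
trajectory of an auxiliary observer, which also supplies the prior. As in their
work, the disturbances are additive, the output map is Lipschitz, the cost has
power-law bounds, and the observer is time-invariant and robustly exponentially
stable, with a linearly bounded correction term and a feasible trajectory. The
proof applies the error bound of the observer to the true trajectory and then
to the estimated one. It does not need the detectability hypothesis of the
original theorem, and it preserves the decay rate of the observer.
\end{abstract}

\section{Introduction}

Moving horizon estimation (MHE) reconstructs the state of a dynamical system by
fitting a trajectory to the most recent measurements \citep{Rawlings2017}. The
fit is in general a non-convex problem, and a solver running in real time may
have to stop well before it reaches a minimizer. Stability guarantees are
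therefore needed for solutions that are merely feasible and sufficiently cheap,
as they are known for model predictive control \citep{Scokaert1999}.

\citet{Schiller2021} obtained such a guarantee by using an auxiliary observer
to construct a candidate solution. Their main theorem asserts robust global
exponential stability (RGES) whenever the cost of the candidate is not
exceeded. Its proof bounds the cost by three separate sums, and then compares
the true and the estimated trajectory by means of a detectability hypothesis,
exponential incremental input/output-to-state stability (e-IOSS). This produces
four groups of terms with two decay rates, which have to be recombined, and the
first steps, before the horizon is full, are treated separately.
\citet{Schiller2023a} extended the approach to more general systems and to a
re-initialized observer; their analysis also goes through e-IOSS.
\citet{Schiller2023b} work with a Lyapunov function of the observer instead,
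but for a different estimator, whose optimization runs over observer
trajectories and has no disturbance variables. Their result hence does not
cover the original scheme.

In this paper, we prove the original theorem, for the unchanged estimator, from
one observation: \emph{every feasible solution of the MHE problem is a system
trajectory that produces the recorded measurements, so the observer cannot tell
it from the true one.} The error bound of the observer therefore holds for both
trajectories. Its second application bounds the distance between the MHE
estimate and the observer by the cost alone, and the triangle inequality
finishes the proof. We use the remaining assumptions of \citet{Schiller2021},
restated as Assumptions~\ref{ass:h}, \ref{ass:cost}, \ref{ass:obs}
and~\ref{ass:corr} below, but not e-IOSS. There is only one decay rate, no
double sum, and no case distinction in time. The resulting error bound is a
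constant multiple of that of the observer.

Several ingredients are not ours. Deriving properties of system trajectories
from the error bound of an estimator is the classical way to show that
detectability is necessary for estimation
\citep{Sontag1997,Knuefer2020,Allan2020}. In a related vein, \citet{Koehler2021}
use the Lyapunov function of an observer as a certificate of detectability. Our
Lemma~\ref{lem:cost} is a streamlined form of the cost bound of
\citet{Schiller2021}, in which the error bound of the observer is kept in one
piece, as in \citet[Lemmas~2 and~3]{Schiller2023a}. What we add is the use of
the estimated trajectory as the \emph{plant} in that error bound, which we have
not found in earlier analyses of suboptimal MHE.

Section~\ref{sec:setup} recalls the setting, and Section~\ref{sec:rges}
contains the complete proof. The example in Section~\ref{sec:example} shows
that dropping e-IOSS enlarges the class of systems covered, and that the growth
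of our bound with the horizon cannot be avoided.

\medskip\noindent\textit{Notation:}
We write $\I_{[a,b]}$ and $\I_{\ge a}$ for the integers in $[a,b]$ and
$[a,\infty)$, and $|\cdot|$ for the Euclidean norm. Empty sums are zero.

\section{Problem setup}\label{sec:setup}

The setting throughout this section is that of \citet{Schiller2021}.

\subsection{System and stability notion}

The system is
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t))+w(t),\qquad y(t)=h(x(t))+v(t),\qquad x(0)=x_0,
\end{equation}
with state $x\in\X\subseteq\R^n$, output $y\in\Y\subseteq\R^p$, and unknown
disturbances $w\in\W\subseteq\R^n$ and $v\in\V\subseteq\R^p$. The four sets are
closed and nonempty, and the maps $f:\X\to\X$ and $h:\X\to\Y$ are continuous.

\begin{assumption}\label{ass:h}
There is a constant $L_h$ such that $|h(x)-h(x')|\le L_h|x-x'|$ for all
$x,x'\in\X$.
\end{assumption}

A state estimator computes an estimate $z(t)$ of $x(t)$ from an initial guess
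$z_0$ and the outputs $y(0),\dots,y(t-1)$.

\begin{definition}[RGES]\label{def:rges}
A state estimator is \emph{RGES} if there are $C_p,C_w,C_v>0$ and
$\rho\in(0,1)$ such that
\begin{equation}\label{eq:rges}
|x(t)-z(t)|\le E(t):=C_p|x_0-z_0|\rho^t
+\sum_{\tau=1}^{t}\rho^\tau\big(C_w|w(t-\tau)|+C_v|v(t-\tau)|\big)
\end{equation}
for all $t\in\I_{\ge0}$, all $x_0,z_0\in\X$, and all disturbances $w(i)\in\W$,
$v(i)\in\V$, $i\in\I_{[0,t-1]}$.
\end{definition}

\subsection{Suboptimal estimator}

Fix a horizon $N\in\I_{\ge1}$. At time $t\in\I_{\ge0}$, the estimation window
has length $M:=\min\{t,N\}$ and starts at $s:=t-M$. The decision variables are
an initial state $\chi(s|t)\in\X$ and disturbances
$\omega(s|t),\dots,\omega(t-1|t)$. They are \emph{feasible} if, for all
$i\in\I_{[s,t-1]}$,
\begin{equation}\label{eq:con}
\begin{gathered}
\chi(i+1|t)=f(\chi(i|t))+\omega(i|t),\qquad y(i)=h(\chi(i|t))+\nu(i|t),\\
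\chi(i|t)\in\X,\qquad \omega(i|t)\in\W,\qquad \nu(i|t)\in\V,
\end{gathered}
\end{equation}
where the two equations define the later states and the residuals $\nu(i|t)$.
Given a prior $\bar x_s\in\X$, their cost is
\begin{equation}\label{eq:J}
J:=\Gamma(\chi(s|t),\bar x_s)+\sum_{i=s}^{t-1}l(\omega(i|t),\nu(i|t)).
\end{equation}

\begin{assumption}\label{ass:cost}
The functions $\Gamma$ and $l$ are continuous, and there are positive constants
$a$ and $\underline c_j,\overline c_j$, $j\in\{p,w,v\}$, such that
\begin{gather*}
\underline c_p|\chi-\bar x|^a\le\Gamma(\chi,\bar x)\le\overline c_p|\chi-\bar x|^a,\\
\underline c_w|\omega|^a+\underline c_v|\nu|^a\le l(\omega,\nu)
\le\overline c_w|\omega|^a+\overline c_v|\nu|^a
\end{gather*}
for all $\chi,\bar x\in\X$, $\omega\in\W$ and $\nu\in\V$.
\end{assumption}

\begin{definition}[Suboptimal estimator]\label{def:est}
Let a feasible candidate solution with cost $\tilde J(t)$ be given at time $t$.
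A \emph{suboptimal solution} is any feasible solution whose cost $\hat J(t)$
satisfies $\hat J(t)\le\tilde J(t)$. We denote its states, disturbances and
residuals by $\hat x(i|t)$, $\hat w(i|t)$ and $\hat v(i|t)$. The state estimate
is $\hat x(t):=\hat x(t|t)$.
\end{definition}

\subsection{Observer-based candidate solution}

\begin{assumption}\label{ass:obs}
An observer
\begin{equation}\label{eq:obs}
z(t+1)=f(z(t))+L(z(t),v_z(t)),\qquad v_z(t):=y(t)-h(z(t)),\qquad z(0)=z_0,
\end{equation}
with state in $\X$ and $L(\cdot,0)=0$ is available and is RGES.
\end{assumption}

From now on, $C_p,C_w,C_v,\rho$ and $E(t)$ refer to this observer.

\begin{assumption}\label{ass:corr}
There is $\kappa>0$ such that, for all $t\in\I_{\ge0}$,
\[
|L(z(t),v_z(t))|\le\kappa|v_z(t)|,\qquad L(z(t),v_z(t))\in\W,\qquad v_z(t)\in\V.
\]
\end{assumption}

\begin{definition}[Candidate solution]\label{def:cand}
At time $t$, the prior is $\bar x_s:=z(s)$. The candidate solution is
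$\chi(s|t)=z(s)$ and $\omega(i|t)=L(z(i),v_z(i))$, $i\in\I_{[s,t-1]}$.
\end{definition}

By \eqref{eq:obs}, the candidate has states $z(i)$ and residuals $v_z(i)$, so
it is feasible by Assumption~\ref{ass:corr}. In particular, it is itself a
suboptimal solution.

\section{Robust stability of the suboptimal estimator}\label{sec:rges}

We first bound the cost by applying \eqref{eq:rges} to the true trajectory.

\begin{lemma}\label{lem:cost}
Let Assumptions~\ref{ass:h}, \ref{ass:cost}, \ref{ass:obs} and~\ref{ass:corr}
hold, and let the prior and the candidate be as in Definition~\ref{def:cand}.
Then $\hat J(t)^{1/a}\le\sigma_NE(t)$ for all $t\in\I_{\ge0}$, where
\[
\sigma_N:=\bar L\Big(\bar c\sum_{\tau=1}^N\rho^{-a\tau}\Big)^{1/a},\qquad
\bar L:=\max\{L_h,1/C_v\},\qquad
\bar c:=\overline c_w\kappa^a+\overline c_v .
\]
\end{lemma}

\begin{proof}
Let $\tau\in\I_{[1,M]}$. Written out, $\rho^\tau\big(E(t-\tau)+C_v|v(t-\tau)|\big)$
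consists of some of the terms of $E(t)$, and so it is at most $E(t)$. Since
$v_z=h(x)-h(z)+v$, Assumption~\ref{ass:h} and \eqref{eq:rges} give
\[
|v_z(t-\tau)|\le L_hE(t-\tau)+|v(t-\tau)|\le\bar L\rho^{-\tau}E(t).
\]
The prior term of the candidate vanishes. By Assumptions~\ref{ass:cost}
and~\ref{ass:corr}, therefore,
\[
\hat J(t)\le\tilde J(t)\le\bar c\sum_{\tau=1}^{M}|v_z(t-\tau)|^a
\le\big(\sigma_NE(t)\big)^a.\qedhere
\]
\end{proof}

The theorem follows by applying \eqref{eq:rges} to the estimated trajectory.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:h}, \ref{ass:cost}, \ref{ass:obs} and~\ref{ass:corr}
hold. Let $N\in\I_{\ge1}$ and $\bar x_0\in\X$ be arbitrary, and set
$z_0=\bar x_0$. Then the estimator of Definition~\ref{def:est}, with the prior
and candidate of Definition~\ref{def:cand} and any choice of suboptimal
solutions, satisfies
\begin{equation}\label{eq:main}
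|x(t)-\hat x(t)|\le(1+K\sigma_N)\,E(t)\qquad\text{for all }t\in\I_{\ge0},
\end{equation}
where $K:=\underline c^{-1/a}\big(C_p+\frac{C_w+C_v}{1-\rho}\big)$ and
$\underline c:=\min\{\underline c_p,\underline c_w,\underline c_v\}$. That is,
it is RGES with rate $\lambda=\rho$ and constants
$(C_1,C_2,C_3)=(1+K\sigma_N)(C_p,C_w,C_v)$.
\end{theorem}

\begin{proof}
Fix $t$. By \eqref{eq:con}, the suboptimal solution is a trajectory of
\eqref{eq:sys} of length $M$. It starts at $\hat x(s|t)\in\X$, has disturbances
$\hat w(i|t)\in\W$ and $\hat v(i|t)\in\V$, and produces the outputs
$y(s),\dots,y(t-1)$. The time-invariant observer \eqref{eq:obs}, started at
$z(s)\in\X$ and driven by these outputs, arrives at $z(t)$. Hence
\eqref{eq:rges}, applied to this trajectory and this run of the observer, reads
\begin{equation}\label{eq:key}
|\hat x(t)-z(t)|\le C_p|\hat x(s|t)-z(s)|\rho^M
+\sum_{\tau=1}^{M}\rho^\tau\big(C_w|\hat w(t-\tau|t)|+C_v|\hat v(t-\tau|t)|\big).
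\end{equation}
By \eqref{eq:J}, Assumption~\ref{ass:cost} and $\bar x_s=z(s)$, each norm on the
right is at most $(\hat J(t)/\underline c)^{1/a}$. Summing the geometric series
gives $|\hat x(t)-z(t)|\le K\hat J(t)^{1/a}$. With Lemma~\ref{lem:cost},
\[
|x(t)-\hat x(t)|\le|x(t)-z(t)|+|z(t)-\hat x(t)|\le E(t)+K\sigma_NE(t).\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains the main theorem of \citet{Schiller2021}, for
all $a>0$ and $N\in\I_{\ge1}$. That theorem assumes in addition that
\eqref{eq:sys} is e-IOSS: there are $c_p,c_w,c_v>0$ and $\eta\in(0,1)$ such that
any two solutions $x_1,x_2$, with process disturbances $w_1,w_2$ in $\W$,
satisfy
\begin{equation}\label{eq:eioss}
\begin{aligned}
|x_1(t)-x_2(t)|\le c_p|x_1(0)-x_2(0)|\eta^t
&+c_w\sum_{\tau=1}^t\eta^\tau|w_1(t-\tau)-w_2(t-\tau)|\\
&+c_v\sum_{\tau=1}^t\eta^\tau|h(x_1(t-\tau))-h(x_2(t-\tau))|
\end{aligned}
\end{equation}
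for all $t\in\I_{\ge0}$. The rate obtained there is $\max\{\eta,\rho\}$.
\end{remark}

\begin{remark}
Inequality \eqref{eq:key} restarts the observer at time $s$. This is legitimate
because \eqref{eq:obs} is time-invariant and \eqref{eq:rges} holds for all
initial conditions, both of which are part of the original assumptions. To
extend the argument to time-varying gains, one would assume \eqref{eq:rges}
from every starting time, with the same constants.
\end{remark}

\section{Example}\label{sec:example}

The following scalar example is not needed for the proof. It clarifies the
scope of Theorem~\ref{thm:main}. Let $\X=\Y=\W=\V=\R$ and
\begin{gather*}
f(x)=\max\{-x,0\},\qquad h(x)=\max\{x,0\},\qquad L\equiv0,\\
\Gamma(\chi,\bar x)=(\chi-\bar x)^2,\qquad l(\omega,\nu)=\omega^2+\nu^2 .
\end{gather*}
Assumptions~\ref{ass:h}, \ref{ass:cost} and~\ref{ass:corr} clearly hold. Since
$f$ is $1$-Lipschitz, we have $|x(1)-z(1)|\le|x_0-z_0|+|w(0)|$. Since moreover
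$f\circ f=0$, for $t\ge2$ we have $z(t)=0$ and $|x(t)|\le|w(t-1)|+|w(t-2)|$.
Thus Assumption~\ref{ass:obs} holds for any $\rho\in(0,1)$, with
$C_p=\rho^{-1}$, $C_w=\rho^{-2}$ and $C_v=1$, and Theorem~\ref{thm:main}
applies.

The system is not e-IOSS, however. Under the disturbance $w\equiv-2$, both
$-1,-1,-1,\dots$ and $0,-2,0,-2,\dots$ are solutions. The function $h$ vanishes
along both, and they remain at distance $1$, which rules out \eqref{eq:eioss}.
So e-IOSS does not follow from the other assumptions. This is consistent with
the necessity result of \citet[Proposition~3]{Knuefer2020}, which concerns
observers that receive a guess of the disturbance and are stable with respect
to the error of that guess. Definition~\ref{def:rges} asks for less.

Finally, we consider the dependence on the horizon. In general,
$\sigma_N\le\bar L\,(\bar c/(1-\rho^a))^{1/a}\rho^{-N}$, so the constants in
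Theorem~\ref{thm:main} are $O(\rho^{-N})$. In the example, take $x_0=1$,
$z_0=0$ and $w=v=0$. Then $z\equiv0$, $x(t)=0$ for $t\ge1$, the outputs are
$1,0,0,\dots$, and $\tilde J(N)=1$. At time $N$, choose $\hat x(0|N)=\frac12$,
$\hat w(N-1|N)=\frac12$, and all other process disturbances equal to zero. The
only nonzero residual is $\hat v(0|N)=\frac12$, so the cost is $\frac34$ and
this is a suboptimal solution. It gives $|x(N)-\hat x(N)|=\frac12$. Any RGES
bound with rate $\lambda$ that is valid for all suboptimal solutions must
therefore have $C_1\ge\frac12\lambda^{-N}$. At the rate $\lambda=\rho$, the
order $\rho^{-N}$ in \eqref{eq:main} thus cannot be improved.

\section{Conclusions}

Under Assumptions~\ref{ass:h}, \ref{ass:cost}, \ref{ass:obs}
and~\ref{ass:corr}, robust stability of suboptimal MHE with an observer-based
candidate follows from two applications of the error bound of the observer.
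Applied to the true trajectory, it bounds the cost. Applied to the estimated
trajectory, it turns the cost into a bound on the distance from the observer.
No separate detectability condition is needed. We have treated only the
original scheme, and have not examined how far the argument shortens the
analysis of its re-initialized and time-discounted variants.

\end{document}
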